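# Empirical Likelihood in Stable Domains of Attraction: Exact Tail Asymptotics and Screening Thresholds in Ultrahigh Dimensional Additive Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** Marginal empirical likelihood screening is meant to require little of the response distribution, but its theory assumes exponential-type tails. We determine what replaces the chi-square tail for centered observations with regularly varying tails of index $\alpha\in(1,2)$. In any fixed dimension, for $x\to\infty$ with $x=o(n)$, the empirical likelihood ratio exceeds $2x$ with probability $\exp\{-(\theta+o(1))x\}$. Here $\theta$ is $\alpha$ times the halfspace depth of the origin under the stable limit, which is assumed nondegenerate. In dimension one, under a von Mises condition, we find this probability with vanishing relative error in the same range. If, in addition, the tails are Pareto up to $O(t^{-2-\delta})$ and $x=o(n^{1-\alpha/2})$, it is asymptotic to $Cx^{-\theta/(1+\theta)}e^{-\theta x}$ with an explicit $C$. We then study screening with $N$ B-splines, a centered regularly varying response, and independent uniform inactive covariates. When $\ln N=o(\ln p)$ and $N\ln p=o(n)$, we obtain the exact exponent of the number of false selections. Under the stronger tail conditions and in a narrower range, an explicit threshold makes this number asymptotically Poisson.

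**Keywords:** empirical likelihood; infinite variance; moderate deviations; additive model; independence screening

**2020 Mathematics Subject Classification:** Primary 62G20; Secondary 60F10, 62G32

## §1. Introduction

Data from finance, insurance and genomics often combine two difficulties: the number of covariates $p$ far exceeds the sample size $n$, and the response has heavy tails. Screening addresses the first by computing one statistic per covariate and keeping the large values. Its behavior depends on the null distribution at probabilities of order $1/p$, and there the second difficulty cannot be ignored.

Fan and Lv [1] introduced sure independence screening for linear models. Fan et al. [2] treated additive models by marginal least squares, and He et al. [3] used marginal quantile regression. Chang et al. [4, 5] ranked covariates by an empirical likelihood ratio evaluated at zero, which studentizes itself. Zhang et al. [6] applied this idea to the B-spline scores of an additive model. The sure screening theorems in [4–6] assume exponential-type tails. Yet the experiment of [6] in which empirical likelihood clearly beats least squares has the error $\varepsilon/(X_1^2+X_2^2+X_3^2)$, with all four variables standard normal. This error has tail index $3/2$, and so its variance is infinite.

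With finite variance, the empirical likelihood ratio has a chi-square limit [7, 8]. Mykland [9, 10] interpreted it as a dual likelihood and related its large deviations to Bartlett identities, which require moments. For stable domains of attraction, Peng [11] changed the statistic by modeling the tails parametrically. The results closest to ours concern self-normalized sums. Logan et al. [12] found their limit laws in stable domains. Shao [13] obtained their logarithmic moderate deviations, with a constant defined by an integral equation, and Jing et al. [14] extended this to the centered Feller class. We know of no corresponding tail result for Owen's statistic.

In this paper we show that, for centered scalar data with smooth tails that are Pareto of index $\alpha\in(1,2)$ up to $O(t^{-2-\delta})$, the ratio $\ell_n$ satisfies
$$\mathsf P(\ell_n\ge 2x)\sim C\,x^{-\theta/(1+\theta)}e^{-\theta x},\qquad \theta=\alpha\min\{\mathsf P(S<0),\mathsf P(S>0)\},$$
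when $x\to\infty$ and $x=o(n^{1-\alpha/2})$. Here $S$ is the stable limit of the normalized sums. A saddlepoint version holds for all $x=o(n)$, and the logarithmic version needs only regular variation. Putting $\alpha=2$ and $\theta=1$ in the formula gives the $\chi^2_1$ tail, including its constant. We then determine how far the procedure of [6] reduces the dimension when the inactive covariates are independent noise. This needs a separate argument, since all the marginal ratios share the same extreme responses.

Section 2 describes the statistic and states the tail theorems and the size of the screened model. Section 3 gives a calibrated threshold and a sure screening result. Examples are in Section 4 and proofs in Section 5.

## §2. Marginal Empirical Likelihood with Infinite Variance

### 2.1 Models and Notation

We observe $n$ independent copies $(X_{i1},\ldots,X_{ip},Y_i)$ from
$$Y=\sum_{j\in\mathscr M_*}m_j(X_j)+\varepsilon,\qquad X_j\in[0,1].\tag{1}$$
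The law of $Y$ does not depend on $n$, and $\mathsf EY=0$.

Let $B_1,\ldots,B_N$ be the normalized B-splines of a fixed degree $l$ on $N-l>l+1$ equal subintervals of $[0,1]$, with the usual repeated boundary knots. Put $h=(l+1)/(N-l)$. For uniform $X$, the variable $B_k(X)$ is distributed as $\zeta V_k$, where $\zeta$ is Bernoulli$(h)$ and $V_k\in[0,1]$ is independent of $\zeta$. The laws of the $V_k$ belong to a finite set that does not depend on $N$.

We write $y_+=\max(y,0)$ and $\ln0=-\infty$. The letters $c,C$ denote positive constants that may change from line to line.

### 2.2 Marginal Empirical Likelihood Methodology

For observations $Z_1,\ldots,Z_n$, the empirical likelihood ratio for a zero mean has the dual form [8]
$$\ell_n=2\sup_\lambda L(\lambda),\qquad L(\lambda)=\sum_{i=1}^n\ln(1+\lambda Z_i)_+ .\tag{2}$$
For vectors, $\lambda Z_i$ is replaced by $\lambda^{\mathsf T}Z_i$. Let $\ell_{jk}(0)$ be (2) computed from $Z_i=B_k(X_{ij})Y_i$. The rule of [6] is
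$$\ell_j(0)=\max_{k\le N}\ell_{jk}(0),\qquad \widehat{\mathscr M}_{\gamma_n}=\{j:\ell_j(0)\ge\gamma_n\}.$$
Denote the number of false selections by $F_n=|\widehat{\mathscr M}_{\gamma_n}\setminus\mathscr M_*|$.

### 2.3 Main Results

Conditions A1–A3 concern a real variable $Z$ with a fixed law. Condition A4 concerns model (1).

**A1** $\mathsf EZ=0$, the function $G(t)=\mathsf P(|Z|>t)$ is regularly varying of index $-\alpha$ with $1<\alpha<2$, and $\mathsf P(Z>t)/G(t)\to(1+\beta)/2$ for some $\beta\in[-1,1]$.

**A2** If $\beta<1$, then near $-\infty$ the variable $Z$ has a positive $C^1$ density $f$ with $zf'(z)/f(z)\to-(1+\alpha)$. If $\beta>-1$, the same holds near $+\infty$.

**A3** $\mathsf P(\pm Z>t)=a_\pm t^{-\alpha}+O(t^{-2-\delta})$ as $t\to\infty$, for some $\delta>0$.

**A4** The $X_j$ with $j\notin\mathscr M_*$ are independent, uniform on $[0,1]$, and jointly independent of $Y$. Moreover $p\to\infty$, $|\mathscr M_*|=o(p)$, $\ln N=o(\ln p)$ and $N\ln p=o(n)$.

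Under A1, let $\nu(dz)=c_\pm|z|^{-1-\alpha}dz$ on $\pm z>0$, where $c_\pm=\alpha(1\pm\beta)/2$. Let $S$ be the centered stable variable with Lévy measure $\nu$. Define
$$\theta_\pm=\frac\alpha2\mp\frac1\pi\arctan\Big(\beta\tan\frac{\pi\alpha}2\Big),\qquad\theta_*=\min(\theta_+,\theta_-).\tag{3}$$
By Zolotarev's formula [15], $\theta_\pm=\alpha\mathsf P(\pm S<0)$. We have $\alpha-1\le\theta_\pm\le1$ and $\theta_*\le\alpha/2$, and $\theta_+<1$ exactly when $\beta<1$. Put
$$C_\alpha(\theta)=\frac1{\alpha\,\Gamma(1/(1+\theta))}\Big[\frac{\Gamma(1+\alpha)}{\Gamma(1+\theta)\Gamma(2+\theta)\Gamma(\alpha-\theta)}\Big]^{1/(1+\theta)}.$$
Let $C_*=2C_\alpha(\theta_*)$ if $\beta=0$, and $C_*=C_\alpha(\theta_*)$ otherwise. Finally, define
$$I_n(x)=\inf_{\lambda>0}\ \sup_{0<s<\alpha}\{sx-n\ln\mathsf E(1+\lambda Z_1)_+^s\}.\tag{4}$$

**Theorem 1** Let $Z_1,\ldots,Z_n$ be independent copies of a variable satisfying A1, with sample mean $\bar Z$. Let $x=x_n\to\infty$ and $x=o(n)$.

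(i) $\ln\mathsf P(\ell_n\ge2x,\ \pm\bar Z>0)\sim-\theta_\pm x$.

(ii) Suppose that A2 holds and $\beta<1$. For large $n$, (4) has a unique optimal pair $(\lambda_n,s_n)$. Moreover $s_n\to\theta_+$, $I_n(x)\sim\theta_+x$, and
$$\mathsf P(\ell_n\ge2x,\ \bar Z>0)\sim C_\alpha(\theta_+)\,x^{-s_n/(1+s_n)}e^{-I_n(x)}.\tag{5}$$

(iii) Suppose that A2 and A3 hold and $x=o(n^{1-\alpha/2})$. Then, for every $\beta\in[-1,1]$,
$$\mathsf P(\ell_n\ge2x)\sim C_*\,x^{-\theta_*/(1+\theta_*)}e^{-\theta_*x}.\tag{6}$$
If $\Delta=\int_0^\infty t\{G(t)-(a_++a_-)t^{-\alpha}\}\,dt$ is not zero, this range is sharp: (6) fails when $x/n^{1-\alpha/2}$ has a finite positive limit.

For $\beta>-1$, the counterpart of (5) on $\{\bar Z<0\}$ follows by changing the sign of $Z$. With several estimating equations the exponent has a geometric form.

**Theorem 2** Let $Z_1,\ldots,Z_n$ be independent copies of a centered $Z\in\mathbb R^d$. Suppose that $G(t)=\mathsf P(|Z|>t)$ is regularly varying of index $-\alpha$ with $1<\alpha<2$. Suppose also that $\mathsf P(Z/t\in\cdot)/G(t)$ converges vaguely on $\mathbb R^d\setminus\{0\}$ to a measure $\nu$ that is not concentrated on a proper subspace. Let $S$ be centered stable with Lévy measure $\nu$. If $x\to\infty$ and $x=o(n)$, then
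$$\frac1x\ln\mathsf P(\ell_n\ge2x)\to-\alpha\inf_{|e|=1}\mathsf P(e^{\mathsf T}S\le0).$$

The infimum is the halfspace depth of the origin under the law of $S$.

We now return to screening. For uniform $X$ and $s>0$, with $\nu$ the limit measure of $Y$, define
$$\Psi_k^\pm(s)=\int\big\{\ln\mathsf E[1\pm yB_k(X)]_+^s\mp sy\,\mathsf EB_k(X)\big\}\,\nu(dy).$$

**Theorem 3** Suppose that $Y$ satisfies A1, that A4 holds, and that $\gamma_n/\ln p\to2\gamma\in(0,\infty)$. If $N\to\infty$, put $\vartheta=\theta_*$. If $N$ is fixed, each $\Psi_k^\pm$ has exactly one positive zero, and the smallest of these zeros, denoted by $\vartheta$, satisfies $\vartheta>\theta_*$. In both cases,
$$\frac{\max_{j\notin\mathscr M_*}\ell_j(0)}{\ln p}\xrightarrow{\mathsf P}\frac2\vartheta,\qquad
\frac{\ln(1+F_n)}{\ln p}\xrightarrow{\mathsf P}(1-\gamma\vartheta)_+,\qquad \mathsf EF_n=p^{1-\gamma\theta_*+o(1)}.$$

The Bonferroni threshold based on $\chi_1^2$ has $\gamma=1$. When $N\to\infty$, it therefore retains $p^{1-\theta_*+o_{\mathsf P}(1)}$ inactive variables, and $1-\theta_*\ge1-\alpha/2$. When $N$ is fixed and $1/\vartheta<\gamma<1/\theta_*$, there is no false selection with probability tending to one, although $\mathsf EF_n$ grows like a power of $p$.

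## §3. Calibrated Screening Method

When $\alpha$ and $\beta$ are known, Theorem 1 suggests the following procedure.

Step 1: Compute $\ell_j(0)$ for $j=1,\ldots,p$.

Step 2: Choose the tolerated mean number $\mu>0$ of false selections, and set
$$\gamma_n=\frac2{\theta_*}\Big\{\ln\frac{C_*pN}{\mu}-\frac{\theta_*}{1+\theta_*}\ln\frac{\ln p}{\theta_*}\Big\}.\tag{7}$$

Step 3: Retain $\widehat{\mathscr M}_{\gamma_n}$.

**Theorem 4** Suppose that $Y$ satisfies A1–A3 and that A4 holds. Suppose also that $(\ln p)^3=O(N)$ and $\ln p=o\{(n/N)^{1-\alpha/2}\}$. With the threshold (7), $F_n$ converges in distribution to the Poisson law with mean $\mu$.

Equivalently, the largest inactive ratio has a Gumbel limit. The threshold involves neither the scale of $Y$ nor the degree of the splines. If only a bound $\alpha\ge\alpha_0>1$ is known, Theorem 3 shows that any $\gamma>1/(\alpha_0-1)$ excludes all inactive variables with probability tending to one.

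Whether the active variables survive depends on where the large errors occur.

**Theorem 5** In the setting of Theorem 3, let $N$, the finite nonempty set $\mathscr M_*$ and the joint law of $(Y,X_j:j\in\mathscr M_*)$ be fixed. Let the $m_j$ be bounded and let $\gamma>1/\vartheta$. Suppose that each $j\in\mathscr M_*$ has an index $k(j)$ with $\mathsf E[B_{k(j)}(X_j)Y]\ne0$.

(i) Let $\varepsilon$ be independent of the covariates, with $\mathsf P(\pm\varepsilon>t)\sim a_\pm t^{-\alpha}$ and $a_\pm>0$. If $\ln p=o(n^{1-1/\alpha})$, then $\mathsf P(\widehat{\mathscr M}_{\gamma_n}=\mathscr M_*)\to1$. If $\ln p/n^{1-1/\alpha}\to\infty$, then $p^{1-o_{\mathsf P}(1)}$ inactive variables rank above all the active ones.

(ii) Let $\varepsilon=\sigma\xi$, where $\xi$ is standard normal and independent of the covariates, and $\sigma$ is a function of the active covariates. Suppose that $\sigma$ is bounded on $\{B_{k(j)}(X_j)>0\}$ for each $j\in\mathscr M_*$. If $\ln p=o(n/\sqrt{\ln n})$, then $\mathsf P(\widehat{\mathscr M}_{\gamma_n}=\mathscr M_*)\to1$.

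## §4. Examples

**Example 6** A centered Pareto variable satisfies A1–A3 with $\beta=1$ and $\theta_*=\alpha-1$. For $x\to\infty$ with $x=o(n^{1-\alpha/2})$,
$$\mathsf P(\ell_n\ge2x)\sim\frac{x^{1/\alpha-1}e^{-(\alpha-1)x}}{\alpha\,\Gamma(1/\alpha)\,\Gamma(\alpha)^{1/\alpha}}.$$

**Example 7** The heteroscedastic error of [6] is a standard normal variable divided by an independent $\chi^2_3$ variable. It satisfies A1–A3 with $\alpha=3/2$ and $\beta=0$. For $x\to\infty$ with $x=o(n^{1/4})$,
$$\mathsf P(\ell_n\ge2x)\sim C_*x^{-3/7}e^{-3x/4},\qquad C_*\approx0.72,$$
whereas $\mathsf P(\chi^2_1\ge2x)\sim(\pi x)^{-1/2}e^{-x}$.

For a version within model (1), take independent uniform covariates, a fixed $N$, and
$$Y=\sum_{j=1}^3\Big(X_j-\frac12\Big)+\frac{\xi}{X_1^2+X_2^2+X_3^2}.$$
Again $\alpha=3/2$. Theorem 5(ii) applies with $k(j)=N$ and gives exact recovery for $\ln p=o(n/\sqrt{\ln n})$. Now replace the error by a variable with the same law that is independent of the covariates. By Theorem 5(i), the ranking fails when $n^{1/3}\ll\ln p\ll n$. So in this example the method succeeds at such dimensions because of the heteroscedasticity: some spline of each active covariate avoids all the large errors.

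## §5. Proofs

To cover spline scores, we prove Theorem 1 in a thinned form. Let $Z_i=\zeta_iZ_i'$, where the $Z_i'$ are copies of $Z$, the $\zeta_i$ are Bernoulli$(h)$ with $h=h_n\in(0,1]$, and all are independent. In the ranges for $x$, the sample size $n$ is replaced by $nh$. Theorem 1 is the case $h=1$.

Put $\theta=\theta_+$ and $W=\sup_{\lambda\ge0}L(\lambda)$, so that $\{W\ge x\}=\{\ell_n\ge2x,\ \bar Z>0\}$. The function $L$ is concave and $L(0)=0$. Hence $L(\lambda)/\lambda$ is nonincreasing for $\lambda>0$.

Regular variation and Karamata's theorem [16] give
$$\mathsf Eg(\lambda Z)/G(1/\lambda)\to\int g\,d\nu\qquad(\lambda\downarrow0)\tag{8}$$
whenever $g$ is $\nu$-a.e. continuous and $|g(z)|\le C\min(|z|^2,|z|^q)$ for some $q<\alpha$. This also holds in the setting of Theorem 2. For $0<\operatorname{Re}s<\alpha$, let
$$g_s(z)=(1+z)_+^s-1-sz,\qquad\psi(s)=\int g_s\,d\nu .$$
The function $\psi$ is known as the Laplace exponent in the Lamperti representation of a stable process killed on leaving a half-line; see Caballero and Chaumont [17]. We include its short computation.

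**Lemma 8** Under A1 there is $c_0>0$ with $c_-=c_0\sin\pi\theta$ and
$$\psi(s)=c_0\frac{\Gamma(1+s)\Gamma(\alpha-s)}{\Gamma(1+\alpha)}\sin\pi(s-\theta).\tag{9}$$
Choose $\lambda_0\to0$ with $nhG(1/\lambda_0)\sim x/\psi'(\theta)$. Write $\lambda=\lambda_0e^w$, $M(w,s)=\mathsf E(1+\lambda Z_1)^s_+$ and $K=n\ln M$. Then, locally uniformly in $w\in\mathbb R$ and $0<\operatorname{Re}s<\alpha$,
$$x^{-1}\partial_w^kK(w,s)\to\alpha^ke^{\alpha w}\psi(s)/\psi'(\theta)\tag{10}$$
for $k=0$. If A2 holds and $\beta<1$, then (10) also holds for $k=1,2$. The same limits hold with $n(M-1)$ in place of $K$, and they may be differentiated in $s$.

**Proof** For $1<s<\alpha$, two integrations by parts and the beta integral give
$$\psi(s)=\Gamma(-\alpha)\Big\{c_+\frac{\Gamma(\alpha-s)}{\Gamma(-s)}+c_-\frac{\Gamma(1+s)}{\Gamma(1+s-\alpha)}\Big\}.$$
By (3), $(c_+,c_-)=c_0(\sin\pi(\alpha-\theta),\sin\pi\theta)$ for some $c_0>0$. The reflection formula and analytic continuation give (9).

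Since $M-1=h\mathsf Eg_s(\lambda Z)\to0$, the case $k=0$ follows from (8). For $k=1,2$, take a smooth function $\chi$ supported in $[-3/2,-1/2]$ and equal to one near $-1$. Applying $\partial_w$ to $\mathsf Eg(\lambda Z)$ replaces $g$ by $zg'(z)$, and $\int zg'\,d\nu=\alpha\int g\,d\nu$.

For the smooth part $(1-\chi)g_s$, apply this rule $k$ times and use (8). The part $g=\chi g_s$ is absolutely continuous, so the rule applies once and yields
$$\int zg'(z)\,\lambda^{-1}f(z/\lambda)\,dz.$$
By A2, $\lambda^{-1}f(z/\lambda)\sim c_-|z|^{-1-\alpha}G(1/\lambda)$ uniformly on $[-3/2,-1/2]$. Place the second derivative on the density. This multiplies it by $-1-yf'(y)/f(y)$ with $y=z/\lambda$, a factor tending uniformly to $\alpha$.

All bounds are locally uniform in $s$, and the functions are analytic in $s$. Vitali's theorem completes the proof. □

Let $H_s(z)=(1+z)_+^s$. For $a\in\{0,1\}$, let $H_{s,a}(z)=e^{saz}$ if $|z|\le1$, and $H_{s,a}(z)=(1+z_+)^s$ otherwise.

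**Lemma 9** For each $n$, let $Z_1,\ldots,Z_n$ be any independent variables. Let $\lambda_0=\lambda_{0,n}>0$ and $x\to\infty$. Let $\Psi$ be convex and differentiable on $(0,s_1]$, negative on $(0,\theta)$, and zero at some $\theta<s_1$. Suppose that for all $r>0$, $s\in(0,s_1]$ and $a\in\{0,1\}$,
$$\frac1x\sum_i\ln\mathsf EH_s(r\lambda_0Z_i)\to r^\alpha\Psi(s),\qquad
\frac1x\sum_i\ln\mathsf EH_{s_1,a}(r\lambda_0Z_i)\le Cr^\alpha+o(1).\tag{11}$$
Then $x^{-1}\ln\mathsf P(W\ge x)\to-\theta$. For small $r_1$ and large $r_2$, the event
$$\mathcal E=\Big\{\sup_{0\le\lambda\le r_1\lambda_0}L(\lambda)\ge x-1\Big\}\cup\{L(r_2\lambda_0)\ge0\}$$
has probability at most $e^{-(\theta+c)x}$ for large $n$. If the laws of the $Z_i$ are random and (11) holds in probability, the first conclusion holds in probability.

**Proof** Let $0\le\lambda\le r_1\lambda_0$. Use $\ln(1+z)\le z$ for the terms with $|r_1\lambda_0Z_i|\le1$, and monotonicity for the others. This gives
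$$e^{s_1L(\lambda)}\le\max_{a=0,1}\prod_iH_{s_1,a}(r_1\lambda_0Z_i).$$
By Markov's inequality,
$$\mathsf P(\mathcal E)\le e^{(-s_1+Cr_1^\alpha+o(1))x}+e^{(r_2^\alpha\Psi(\theta/2)+o(1))x},$$
which proves the bound on $\mathcal E$.

On $\{W\ge x\}\setminus\mathcal E$, the maximizer lies in $[r_1\lambda_0,r_2\lambda_0]$. Cover this interval by a geometric grid of ratio $1+\epsilon$. Since $L(\lambda)/\lambda$ is nonincreasing,
$$L(\lambda)\ge x/(1+\epsilon)\quad\text{at some grid point}.\tag{12}$$
At each grid point this has probability at most $e^{-\theta x/(1+\epsilon)+o(x)}$, by (11) with $s=\theta$. The upper bound follows.

For the lower bound, choose $r$ with $r^\alpha\Psi'(\theta)=1+\epsilon$, and tilt the law by $e^{\theta L(r\lambda_0)}$. Apply Chernoff's inequality with (11) at two points close to $\theta$, one on each side. It shows that $L(r\lambda_0)\in[x,(1+2\epsilon)x]$ with tilted probability tending to one. Hence $\mathsf P(W\ge x)\ge e^{-\theta(1+2\epsilon)x+o(x)}$.

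For each $\epsilon$, only finitely many instances of (11) were used. This gives the last assertion. □

The next two lemmas assume A1, A2 and $\beta<1$, so that $\theta<1$. They use the notation of Lemma 8. Put
$$J(w)=\sup_{0<s<\alpha}\{sx-K(w,s)\},\qquad\tau^2=\psi''(\theta)/\psi'(\theta).$$

**Lemma 10** There is $w_0>0$ such that the following hold for large $n$.

(a) $J(w)\ge(\theta+c)x$ for $|w|\ge w_0$.

(b) For $|w|\le w_0$, the supremum is attained at a unique $s(w)\in[\theta/2,(1+\theta)/2]$. Moreover $|s'(w)|\le C$ and $cx\le J''(w)\le Cx$.

(c) $J$ has a unique minimizer $w_n$. We have $w_n\to0$, $s_n=s(w_n)\to\theta$ and $I_n=J(w_n)\sim\theta x$. For fixed $u$,
$$J(w_n+u/\sqrt x)-I_n\to\alpha^2u^2/(2\tau^2).$$

**Proof** By (10), at $(w,s)=(0,\theta)$,
$$x^{-1}(K,K_w,K_{ww},K_s,K_{ws},K_{ss})\to(0,0,0,1,\alpha,\tau^2).$$
Solve $K_s=x$ near this point. Then $s'=-K_{ws}/K_{ss}$, $J'=-K_w$ and $J''=K_{ws}^2/K_{ss}-K_{ww}$. Local uniformity in (10) gives (b) for small $w_0$. It also gives (c) once (a) is proved.

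For $w\le-w_0$, take $s=\theta+\epsilon$. By (8) and the monotonicity of $G$,
$$J(w)/x\ge\theta+\epsilon-e^{-\alpha w_0}\psi(\theta+\epsilon)/\psi'(\theta)+o(1)$$
uniformly, and the limit exceeds $\theta$ for small $\epsilon$. For $w_0\le w\le w_2$ with $w_2$ fixed, use $s=\theta-\epsilon$ in the same way. For $w\ge w_2$, the monotonicity of $L(\lambda)/\lambda$ gives $K(w,e^{w_2-w}\theta/2)\le K(w_2,\theta/2)$. The right side is below $-2\theta x$ if $w_2$ is large. □

Where $L=L(\lambda)$ is finite, let
$$D=\lambda L'(\lambda)=\sum_i\eta_i,\qquad\eta_i=\frac{\lambda Z_i}{1+\lambda Z_i}.$$
Note that $D\le L$. Under the tilted law below, $L$ has Gaussian fluctuations, while $D$ has stable fluctuations of index $1+\theta$. This produces the power of $x$ in (5).

**Lemma 11** Let $w=w_n+u/\sqrt x\in[-w_0,w_0]$, $s=s(w)$, $b=x^{1/(1+s)}$ and $d\tilde{\mathsf P}=e^{sL-K(w,s)}d\mathsf P$. For each bounded interval $U$, uniformly in $u$,
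$$\tilde{\mathsf E}e^{D/b}\le Ce^{C|u|},\qquad\sqrt x\,\tilde{\mathsf E}[e^{D/b};L-x\in U]\le Ce^{C|u|}.\tag{13}$$
For fixed $u$,
$$\frac{\tau\sqrt{2\pi x}}b\,\tilde{\mathsf E}[D_+e^{-s(L-x)};L-x\in U]\to\alpha C_\alpha(\theta)\int_Ue^{-\theta y}dy.\tag{14}$$

**Proof** Fix a complex $v$ with $\operatorname{Re}v=1$, and let $\omega$ range over a bounded real interval. Then
$$\tilde{\mathsf E}e^{i\omega(L-x)+vD/b}=e^{K(w,s+i\omega)-K(w,s)-i\omega x}\Big\{1+\frac{Q_1+Q_2}{M(w,s+i\omega)}\Big\}^n,\tag{15}$$
where
$$Q_1=\frac{vM_w(w,s+i\omega)}{b(s+i\omega)},\qquad Q_2=\mathsf E\big[(1+\lambda Z_1)_+^{s+i\omega}(e^{v\eta_1/b}-1-v\eta_1/b)\big].$$

We have
$$\operatorname{Re}\{\psi(s+i\omega)-\psi(s)\}=-\int_{z>-1}(1+z)^s\{1-\cos(\omega\ln(1+z))\}\,\nu(dz)\le-c\omega^2.$$
Since $K_s(w,s)=x$ and $K_{ss}/x$ converges locally uniformly, the first factor in (15) has modulus at most $e^{-cx\omega^2}$. For fixed $u$ and $\omega=t/\sqrt x$, it tends to $e^{-\tau^2t^2/2}$.

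By Lemma 10, $|K_w(w,s)|=|J'(w)|\le C|u|\sqrt x$. Together with (10), this gives
$$n|Q_1|\le C(\sqrt x/b)(|u|+\sqrt x|\omega|).$$
Here $\sqrt x/b\to0$ uniformly, because $s\le(1+\theta)/2<1$.

By (8), the region $\lambda Z_1\ge-1/2$ contributes $O(x/b^2)=o(1)$ to $nQ_2$. On $-1<\lambda Z_1<-1/2$, substitute $\eta_1=-br$ and use $b^{1+s}=x$. The contribution becomes
$$\int_{1/b}^\infty\Big(\frac{br}{1+br}\Big)^{2+s}(1+br)^{-i\omega}\,\frac{e^{-vr}-1+vr}{r^{2+s}}\,\rho_n(r)\,dr,$$
where $\rho_n(r)$ is $n/x$ times the density of $\lambda Z_1$ at $-br/(1+br)$. The functions $\rho_n$ are uniformly bounded, so $n|Q_2|\le C$. For fixed $u$ and $r$, we have $\rho_n(r)\to c_-/\psi'(\theta)$. If also $\omega=t/\sqrt x$, dominated convergence and (9) give
$$nQ_2\to\kappa v^{1+\theta},\qquad\kappa=\frac{c_-\Gamma(-1-\theta)}{\psi'(\theta)}=\frac{\Gamma(1+\alpha)}{\Gamma(1+\theta)\Gamma(2+\theta)\Gamma(\alpha-\theta)}.$$
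Thus, at $\omega=t/\sqrt x$, (15) is bounded in modulus by $Ce^{C|u|+C|t|-ct^2}$. For fixed $u$ and $t$ it tends to $\exp(-\tau^2t^2/2+\kappa v^{1+\theta})$. Taking $v=1$ and $t=0$ proves the first bound in (13).

We now use the band-limited test functions of the classical local limit theorem [18]. Let $\varphi_0(y)=y^{-2}(\sin^2y+\sin^2\pi y)$. This function is positive and integrable, and its Fourier transform has compact support. Fourier inversion gives
$$\sqrt x\,\tilde{\mathsf E}[e^{D/b}\varphi_0(L-x)]\le Ce^{C|u|},\tag{16}$$
which proves the second bound in (13). For fixed $u$ and $\varphi(y)=\varphi_0(y)e^{iay}$ with $a\in\mathbb R$, it also gives
$$\tau\sqrt{2\pi x}\,\tilde{\mathsf E}[e^{vD/b}\varphi(L-x)]\to e^{\kappa v^{1+\theta}}\int\varphi .$$
Integrate this against $dv/(2\pi iv^2)$ along $\operatorname{Re}v=1$, with (16) supplying domination. We have
$$\frac1{2\pi i}\int\frac{e^{vy}}{v^2}dv=y_+,\qquad\frac1{2\pi i}\int\frac{e^{\kappa v^{1+\theta}}}{v^2}dv=\frac{\kappa^{1/(1+\theta)}}{\Gamma(1/(1+\theta))}=\alpha C_\alpha(\theta).$$
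The second identity is Hankel's formula in the variable $v^{1+\theta}$.

By Lévy's continuity theorem, the finite measures $\tau\sqrt{2\pi x}\,b^{-1}\varphi_0(y)\tilde{\mathsf E}[D_+;L-x\in dy]$ converge weakly to $\alpha C_\alpha(\theta)\varphi_0(y)dy$. Since $\varphi_0>0$ and $s\to\theta$, (14) follows. □

**Proof of Theorem 1** (i) By (8) and (9), Lemma 9 applies with $\Psi=\psi/\psi'(\theta)$ and any $s_1\in(\theta,\alpha)$. Change the sign of $Z$ for the other side.

(ii) The concave function $L$ crosses each level in $(0,W)$ upward exactly once. So the Kac–Rice formula for upcrossings gives the tail of $W$ exactly. Explicitly, for an interval $U\subset[-1,1]$ of positive length, the change of variable $y=L(\lambda)-x$ and Fubini's theorem give
$$\int_U\mathsf P(W>x+y)\,dy=\int_{\mathbb R}\mathsf ET_w\,dw,\qquad T_w=D_+\mathbf 1\{L-x\in U\}.\tag{17}$$

The integral of $T_w$ over $w\notin[\ln r_1,\ln r_2]$ is at most $2$, and it vanishes outside the event $\mathcal E$ of Lemma 9. For the remaining $w$ with $|w|>w_0$, the inequality $D\le L$ and Chernoff's bound give $\mathsf ET_w\le(x+1)e^{-J(w)}$. Hence the region $|w|>w_0$ contributes $O(e^{-(\theta+c)x})$ to (17), which is negligible.

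For $|w|\le w_0$,
$$\mathsf ET_w=e^{-J(w)}\tilde{\mathsf E}[D_+e^{-s(L-x)};L-x\in U].$$
Put $w=w_n+u/\sqrt x$ and $b_n=x^{1/(1+s_n)}$. Lemma 10 gives $|\ln(b/b_n)|\le C|u|\ln x/\sqrt x$ and $J(w)-I_n\ge cu^2$. By (13),
$$\sqrt x\,b_n^{-1}e^{I_n}\mathsf ET_w\le Ce^{C|u|-cu^2}.\tag{18}$$
By dominated convergence, (14) and Lemma 10(c), the quantity (17) is asymptotic to
$$\frac{b_ne^{-I_n}}x\cdot\frac{\alpha C_\alpha(\theta)}{\tau\sqrt{2\pi}}\int_{\mathbb R}e^{-\alpha^2u^2/(2\tau^2)}du\int_Ue^{-\theta y}dy
=C_\alpha(\theta)\frac{b_ne^{-I_n}}x\int_Ue^{-\theta y}dy .$$
The number $\epsilon\mathsf P(W\ge x)$ lies between the values of (17) for $U=[0,\epsilon]$ and $U=[-\epsilon,0]$. Letting $\epsilon\downarrow0$ proves (5).

(iii) We may assume $\beta\le0$, so that $\theta=\theta_*$. Put $a=a_++a_-$, and choose $\lambda_0$ with $nha\lambda_0^\alpha\psi'(\theta)=x$. Write
$$\mathsf Eg_s(\lambda Z)=\lambda\int_0^\infty\{g_s'(\lambda t)\mathsf P(Z>t)-g_s'(-\lambda t)\mathsf P(Z<-t)\}\,dt.$$
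By A3, the functions $t\{\mathsf P(\pm Z>t)-a_\pm t^{-\alpha}\}$ are integrable on $(0,\infty)$. Away from $-1$ we have $|g_s'(z)|\le C|z|$, and $g_s'(z)/z\to s(s-1)$ as $z\to0$. Near $-1$ the function $g_s'$ is integrable, and the remainder in A3 contributes $O(\lambda^{2+\delta})$. Therefore, locally uniformly in real $(w,s)$,
$$K(w,s)=xe^{\alpha w}\psi(s)/\psi'(\theta)+nh\lambda^2\{s(s-1)\Delta+o(1)\}.$$

Here $nh\lambda_0^2$ is a constant multiple of $\{x/(nh)^{1-\alpha/2}\}^{2/\alpha}$. Suppose that it tends to $d_0\in[0,\infty)$. The second term is then a bounded perturbation of a saddle problem whose curvatures are of order $x$. So $w_n$ and $s_n-\theta$ are $O(x^{-1/2})$, and
$$I_n=\theta x+\theta(1-\theta)\Delta d_0+o(1).$$
Insert this in (5). The event $\{\bar Z<0\}$ contributes an equal amount if $\beta=0$, and a negligible amount by (i) otherwise. Hence the ratio of the two sides of (6) tends to $e^{-\theta(1-\theta)\Delta d_0}$, which proves both assertions. □

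**Proof of Theorem 2** Let $\theta=\alpha\inf_{|e|=1}\mathsf P(e^{\mathsf T}S\le0)\in[\alpha-1,\alpha/2]$. Each projection $e^{\mathsf T}Z$ satisfies A1. Restricting the multiplier to a ray and applying Theorem 1(i) gives the lower bound.

For $\mu\in\mathbb R^d$, put $\psi_\mu(s)=\int g_s(\mu^{\mathsf T}z)\,\nu(dz)$. By (9), $\psi_\mu(\theta)\le0$. By (9), continuity and homogeneity, $\psi_\mu(\theta/2)\le-c|\mu|^\alpha$. Fix $r$ with $cr^\alpha\ge2$, and choose $\lambda_0$ with $nG(1/\lambda_0)\sim x$. By concavity, $\ell_n\ge2x$ implies either $L(\lambda_0\mu)\ge x$ for some $|\mu|\le r$, or $L(\lambda_0\mu)\ge0$ for some $|\mu|=r$.

Cover the ball and the sphere by finitely many cubes $\mu+[-\epsilon,\epsilon]^d$ centered in the respective sets. For $\delta\in\{-\epsilon,\epsilon\}^d$, define
$$\phi_{\mu,\delta}(z)=\begin{cases}\ln(1+\mu^{\mathsf T}z)+\delta^{\mathsf T}z/(1+\mu^{\mathsf T}z),&|z|\le1/(2r),\\ \ln(1+\mu^{\mathsf T}z+\epsilon\|z\|_1)_+,&|z|>1/(2r).\end{cases}$$
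The logarithm lies below its tangents, and a linear function on a cube is maximal at a vertex. So on the cube, $L(\lambda_0\,\cdot)\le\max_\delta\sum_i\phi_{\mu,\delta}(\lambda_0Z_i)$. For $0<s<1$,
$$\big|e^{s\phi_{\mu,\delta}(z)}-1-s(\mu+\delta)^{\mathsf T}z-g_s(\mu^{\mathsf T}z)\big|\le C\epsilon^s\min(|z|^2,|z|).$$
By (8),
$$\ln\mathsf E\exp\Big\{s\sum_i\phi_{\mu,\delta}(\lambda_0Z_i)\Big\}\le x\{\psi_\mu(s)+C\epsilon^s+o(1)\}.$$
Apply Markov's inequality with $s=\theta$ on the ball and $s=\theta/2$ on the sphere. Then let $\epsilon\downarrow0$. □

**Proof of Theorem 3** First consider $\Psi=\Psi_k^+$ for fixed $N$, and write $B=B_k(X)$. Since $\mathsf P(B=0)>0$, the function $\ln\mathsf E(1+yB)_+^s$ is bounded below. It grows at most logarithmically and equals $sy\mathsf EB+O(y^2)$ near zero. Its $s$-derivative satisfies analogous bounds. Thus $\Psi$ is finite, convex and differentiable on $(0,\infty)$.

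The inequality $\ln t<t-1$ for $t\ne1$ gives $\Psi(s)<\psi(s)\mathsf EB^\alpha$ for $s<\alpha$. Hence $\Psi<0$ on $(0,\theta_+]$. As $s\uparrow\infty$, monotone convergence gives
$$\Psi(s)/s\uparrow\int\{\ln(1+y_+\|B\|_\infty)-y\mathsf EB\}\,\nu(dy)=\infty,$$
because the integrand is at least $c|y|$ near zero and $\alpha>1$. So $\Psi$ has a unique positive zero, and this zero exceeds $\theta_+$. The same argument applies to $\Psi_k^-$.

Now condition on $\mathbf Y=(Y_1,\ldots,Y_n)$. Put $x=\gamma_n/2$, choose $\lambda_0$ with $nhG(1/\lambda_0)\sim x$, and let $\lambda=r\lambda_0$. Let $H$ be one of the functions in (11), and put $\phi(y)=\mathsf EH(yV_k)$. For inactive $j$,
$$\sum_i\ln\mathsf E[H(\lambda B_k(X_{ij})Y_i)\mid\mathbf Y]=h\sum_i\Lambda_h(\lambda Y_i),\qquad\Lambda_h=h^{-1}\ln\{1+h(\phi-1)\}.$$
If $N$ is fixed, put $\Lambda=\Lambda_h$ and take any $s_1$ above the zero of $\Psi_k^+$. If $N\to\infty$, then $\Lambda_h\to\Lambda=\phi-1$ locally uniformly, and we take $s_1\in(\theta_+,\alpha)$. In both cases,
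$$|\Lambda_h(y)-\phi'(0)y|\le C\min(y^2,|y|^q)\quad\text{for some }q\in[1,\alpha).$$
It follows that
$$\frac1{nG(1/\lambda)}\sum_i\Lambda_h(\lambda Y_i)\xrightarrow{\mathsf P}\int\{\Lambda(y)-\phi'(0)y\}\,\nu(dy).$$
Indeed, the mean converges by (8) and $\mathsf EY=0$. For fixed $R$, the terms with $|\lambda Y_i|\le R$ contribute a variance $O(1/\{nG(1/\lambda)\})=o(1)$. The other terms contribute a first absolute moment at most $CR^{q-\alpha}+o(1)$.

Thus (11) holds in probability. The limit function is $\Psi_k^+/h$ for fixed $N$, and $\psi\,\mathsf EV_k^\alpha$ for $N\to\infty$. Apply Lemma 9 to both signs and to the finitely many laws of $V_k$. Since $\ln N=o(\ln p)$, we obtain
$$q_n(\mathbf Y):=\mathsf P(\ell_j(0)\ge\gamma_n\mid\mathbf Y)=p^{-\gamma\vartheta+o_{\mathsf P}(1)}.$$
Given $\mathbf Y$, the count $F_n$ is binomial with $p-|\mathscr M_*|\sim p$ trials and success probability $q_n(\mathbf Y)$. As $\gamma$ is arbitrary, both limits in probability follow.

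Finally, $V_kY$ satisfies A1 with the same $\alpha$ and $\beta$, by dominated convergence. The thinned Theorem 1(i) gives the formula for $\mathsf EF_n$. □

**Proof of Theorem 4** We may assume $\beta\le0$, so that $\theta=\theta_*\le\alpha/2$. Put $x=\gamma_n/2$. Then $\theta x\sim\ln p$ and $h=O(x^{-3})$.

Fix an inactive $j$. Let $W_k^\pm$ be the variable $W$ computed from $Z_i=\pm B_k(X_{ij})Y_i$. Call the sign $+$ dominant, and call the sign $-$ dominant as well if $\beta=0$.

The variable $V_kY$ inherits A1–A3. For A2, note that its tail density is $\mathsf E[V_k^{-1}f(z/V_k);V_k>0]$. The ratio in A2 is therefore an average of $yf'(y)/f(y)$ over $|y|\ge|z|$. By the proof of Theorem 1(iii) and by (7),
$$p\sum_{k}\sum_{\text{dominant }\pm}\mathsf P(W_k^\pm\ge x)\to\mu.\tag{19}$$
A nondominant sign contributes $o(1)$ on this scale, by Theorem 1(i).

*Step 1: different splines rarely exceed the threshold together.* Take $k\ne k'$ and dominant signs. Let $\lambda,\lambda'$ be grid points as in (12), with the signs absorbed. Put
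$$A=(1+\lambda B_k(X)Y)_+^{\theta/2},\qquad A'=(1+\lambda'B_{k'}(X)Y)_+^{\theta/2}.$$
Since $\psi(\theta)=0$, both $n(\mathsf EA^2-1)$ and $n(\mathsf EA'^2-1)$ are $o(x)$. On some knot interval exactly one of the two splines vanishes identically. So (8) gives $n\mathsf E(A-A')^2\ge2cx$, where $c$ does not depend on the grid ratio. Hence $(\mathsf EAA')^n\le e^{-cx+o(x)}$.

Markov's inequality, (12) with small $\epsilon$, and the bound on $\mathcal E$ now show that both exceedances occur with probability at most $e^{-(\theta+c')x}$, for some $c'>0$. The two signs for the same $k$ give disjoint events. Since $pN^2e^{-(\theta+c')x}\to0$,
$$p\,\mathsf E\Big|q_n(\mathbf Y)-\sum_k\sum_{\text{dominant }\pm}\mathsf P(W_k^\pm\ge x\mid\mathbf Y)\Big|\to0.\tag{20}$$

*Step 2: conditioning on $\mathbf Y$ has a negligible effect.* We show that, for $W=W_k^+$,
$$\mathsf P(W\ge x\mid\mathbf Y)/\mathsf P(W\ge x)\to1\quad\text{in }L^1.\tag{21}$$
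The argument is the same for a dominant minus sign. Identity (17) also holds conditionally on $\mathbf Y$. In view of (18) and the final sandwich argument in the proof of Theorem 1(ii), it suffices to prove that $\mathsf E[T_w\mid\mathbf Y]/\mathsf ET_w\to1$ in $L^1$ for each fixed $u$.

Put $R=x^{3.6/\alpha}$ and $\mathcal A=\{\max_i\lambda Z_i\le R\}$. Since $s\to\theta\le\alpha/2$, we have $R^s\le x^{1.8+o(1)}$. Karamata's theorem and Potter's bounds [16] give
$$\tilde{\mathsf P}(\mathcal A^c)\le xR^{s-\alpha+o(1)}\le x^{-0.8+o(1)}.$$
By (13) and Hölder's inequality,
$$\tilde{\mathsf E}[D_+;\mathcal A^c]\le Cb\,\tilde{\mathsf P}(\mathcal A^c)^{3/4}=o(b/\sqrt x).$$
By (14), we may therefore replace $T_w$ by $T_w\mathbf 1_{\mathcal A}$.

Let $\mathsf P'=\tilde{\mathsf P}(\cdot\mid\mathcal A)$, under which the pairs $(Y_i,Z_i)$ are still independent. Put $F=T_we^{-s(L-x)}$, and let $\varrho$ be the likelihood ratio of $\mathbf Y$ under $\mathsf P'$ relative to $\mathsf P$. Then
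$$\frac{\mathsf E[T_w\mathbf 1_{\mathcal A}\mid\mathbf Y]}{\mathsf E[T_w\mathbf 1_{\mathcal A}]}=\varrho\,\frac{\mathsf E'[F\mid\mathbf Y]}{\mathsf E'F}.$$
The $L^1(\mathsf P)$ distance of this ratio from one is at most
$$\mathsf E|\varrho-1|+\{\operatorname{Var}'\mathsf E'[F\mid\mathbf Y]\}^{1/2}/\mathsf E'F.\tag{22}$$

The ratio $\varrho$ is the normalized product of the factors $1+h\{\phi(\lambda Y_i)-1\}$, whose means tend to one. Here $\phi(y)=\mathsf E[(1+yV_k)_+^s;yV_k\le R]$. Since $(\phi(y)-1)^2\le CR^s\min(y^2,|y|^s)$, (8) gives $\mathsf E\varrho^2\le\exp(ChxR^s)\to1$. So the first term of (22) tends to zero.

For the second term, note that $\mathsf P'(Z_i\ne0\mid Y_i)\le ChR^s\to0$. For any square integrable $g$, two applications of the Cauchy–Schwarz inequality give
$$\operatorname{Var}'\mathsf E'[g(Z_i)\mid Y_i]\le ChR^s\,\mathsf E'\{g(Z_i)-g(0)\}^2\le ChR^s\,\frac{\operatorname{Var}'g(Z_i)}{\mathsf P'(Z_i=0)}.$$
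Thus the squared maximal correlation of each pair is at most $ChR^s$. By Witsenhausen's theorem [19], for independent pairs the maximal correlation of the two vectors equals the largest maximal correlation of a pair. The variable $F$ is a function of $(Z_1,\ldots,Z_n)$. By (13) and (14), $\mathsf E'F^2\le Cb^2/\sqrt x$ and $\mathsf E'F\ge cb/\sqrt x$. So the square of the second term of (22) is at most $ChR^s\sqrt x\to0$. This proves (21).

The convergence in (21) is uniform in $k$, because only finitely many laws of $V_k$ occur. By (19)–(21), $p\,q_n(\mathbf Y)\to\mu$ in probability. Since $F_n$ is conditionally binomial, the theorem follows. □

**Proof of Theorem 5** By Theorem 3, $\mathsf P(F_n=0)\to1$. Fix an active $j$ and put $Z_i=B_{k(j)}(X_{ij})Y_i$. We may assume $\mathsf EZ_1>0$. Let $\epsilon=\mathsf EZ_1/(2\mathsf E|Z_1|)\le1/2$ and $\lambda=\epsilon/\max_i|Z_i|$. For $|z|\le\epsilon$ we have $\ln(1+z)\ge z-\epsilon|z|$. By the law of large numbers, with probability tending to one,
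$$\ell_j(0)\ge cn/\max_i|Z_i|.$$
The maximum is $O_{\mathsf P}(n^{1/\alpha})$ in case (i) and $O_{\mathsf P}(\sqrt{\ln n})$ in case (ii). This proves both recovery statements.

For the remaining statement in (i), take an active $j$ and any $k$ such that $B_k(X_j)$ is not almost surely zero. Put $Z_i=B_k(X_{ij})Y_i$. Both $\max_iZ_i$ and $\max_i(-Z_i)$ have exact order $n^{1/\alpha}$ in probability. Hence $L(\lambda)>-\infty$ forces $|\lambda|=O_{\mathsf P}(n^{-1/\alpha})$. Since $L(\lambda)\le\lambda n\bar Z$,
$$\ell_j(0)=O_{\mathsf P}(n^{1-1/\alpha})=o_{\mathsf P}(\ln p).$$
Apply Theorem 3 with arbitrarily small $\gamma$. □
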